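# Removable Exceptional Families and Complementarity Problems of Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the exceptional families of a complementarity problem on $\mathbf R^n_+$ can be removed by adding redundant variables, which enter linearly and leave the solutions unchanged. For a matrix, or any continuous positively homogeneous mapping, this can be done for all constant terms at once exactly when the mapping has the $R_0$ property and degree one. A corresponding result on regular families holds for every continuous mapping with bounded solution set. Copies of the original variables suffice for exactly one connected component of the $R_0$-matrices of degree one, and for large $n$ there are $2^{\Theta(n^3)}$ such components. The extensions cannot always have polynomial binary length unless the polynomial hierarchy collapses. Finally, for $k\ge1$, the $k$-th homotopy groups of the spaces of $R_0$-matrices have as direct limit the $k$-th stable homotopy group of spheres, which obstructs removal depending continuously on parameters.

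**Key words:** Exceptional family of elements, topological degree, slack extension, $R_0$-matrix

## 1. Introduction

Many existence theorems of complementarity theory follow from one alternative: a continuous mapping has either a solution or an exceptional family of elements. Isac, Bulavski and Kalashnikov [11] proved this by the topological degree, and a form of it is due to Smith [23].

The proof in [11] gives more than a solution. If the solution set is bounded and there is no exceptional family, the problem has degree one. The converse fails already for matrices of order two.

Many classes of mappings without exceptional families are known [14]. The known converses deduce this property from solvability under generalized monotonicity [3], [12]. Conditions equivalent to the absence of regular families for a given mapping appear in [13]. The degree of linear problems is studied in [4], [7], [10].

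In these works on exceptional families the formulation of the problem is kept fixed. We observe that merely writing down copies of a variable can make a family disappear. This leads to a question that we have not found in the literature. *Which problems can be freed of their exceptional families by adding redundant variables?*

Our main results, Theorems 2 and 3, show that the degree is the only obstruction. The first treats homogeneous mappings with the $R_0$ property. The second treats regular families of continuous mappings with bounded solution set. No monotonicity is assumed. Hopf's theorem supplies a nonlinear homotopy, and we show that the one fixed homotopy of [11] can be made to follow it after an enlargement with linear data.

We then determine, for matrices, when copies of the variables are enough (Theorems 4 and 5). We also study the size of the enlargement (Theorem 6) and its dependence on parameters (Theorem 7). The cone is always $\mathbf R^n_+$, with $n\ge2$.

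## 2. Preliminaries

Let $e=(1,\dots,1)$, and let $z^+$ and $z^-$ be the positive and negative parts of a vector $z$. Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous. A *solution for $f$* is a point $x$ such that
$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0 .$$

DEFINITION 1 ([11]). A point is *exceptional* for $f$ if it is a solution for $f+\mu\,\mathrm{id}$ for some $\mu>0$. A family $\{x^r\}_{r>0}$ of such points is an *exceptional family* if $\|x^r\|\to\infty$ as $r\to\infty$. It is *regular* if $\|x^r\|=r$ for all $r$.

The zeros of
$$F_f(z)=f(z^+)-z^-$$
are the points $x-f(x)$, where $x$ is a solution. If the solution set is bounded, $\deg f$ denotes the degree of $F_f$ at $0$ on a large ball. It has the following properties.

(D1) It is constant along a homotopy whose solutions are uniformly bounded.

(D2) If $f=g$ on $\|x\|=r$, and all solutions for $f$ and for $g$ have norm less than $r$, then $\deg f=\deg g$.

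For (D2), note that the segment from $F_f$ to $F_g$ has no zero on the boundary of $\{\|z^+\|<r,\ \|z^-\|<\delta\}$ when $\delta$ is large.

A mapping $g$ is called *homogeneous* if it is continuous and $g(tx)=tg(x)$ for $t\ge0$. Its norm is the maximum of $\|g(x)\|$ over the unit vectors of its domain. Let $\mathcal H_n$ be the set of homogeneous $g:\mathbf R^n_+\to\mathbf R^n$ with the *$R_0$ property*, that is, with $0$ as the only solution. By compactness, $\mathcal H_n$ is open. The matrices in $\mathcal H_n$ form the class $R_0(n)$.

If $\mu>\|g\|$, every $h$ on the segment from $g+\mu\,\mathrm{id}$ to $\mathrm{id}$ satisfies $\langle h(x),x\rangle>0$ for $x\ne0$. This segment therefore lies in $\mathcal H_n$.

DEFINITION 2. A homogeneous mapping $g$ is *free* if, for every $q\in\mathbf R^n$, the mapping $g+q$ has no exceptional family.

PROPOSITION 1. *A homogeneous mapping $g$ is free if and only if $g+\mu\,\mathrm{id}\in\mathcal H_n$ for all $\mu\ge0$. In this case $\deg g=1$.*

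*Proof.* Let $x\neq0$ be a solution for $g+\mu\,\mathrm{id}$. Then $x^r=rx$ is an exceptional family for $g+q$, with $q=-x$ and $\mu_r=\mu+1/r$.

Conversely, an exceptional family for $g+q$ satisfies $\mu_r\le\|g\|+\|q\|/\|x^r\|$ for large $r$. A cluster point of $(x^r/\|x^r\|,\mu_r)$ gives a nonzero solution for some $g+\mu\,\mathrm{id}$ with $\mu\ge0$. The last assertion follows from (D1). ∎

Thus a matrix is free exactly when all its Pareto eigenvalues [21] are positive. We also need a classical result.

THEOREM 1 ([Hopf, Freudenthal] [8]). *The path components of the space of base-point preserving mappings $S^{n-1}\to S^{n-1}$ are classified by the degree. For $k\ge1$, the direct limit under suspension of the $k$-th homotopy groups of these spaces is the stable homotopy group of spheres $\pi_k^s$.*

## 3. Removable Exceptional Families

DEFINITION 3. Let $B$ be an $n\times m$ matrix, $C$ an $m\times n$ matrix and $D$ a positive diagonal matrix of order $m$. Suppose that
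$$B(Cx)^+=0\quad\text{for all }x\ge0. \tag{1}$$
The mapping
$$\hat f(x,y)=\big(f(x)+By,\ D(y-Cx)\big),\qquad (x,y)\in\mathbf R^{n+m}_+,$$
is a *slack extension* of $f$. It is a *duplication* if every row of $C$ is a standard basis vector.

For $\mu\ge0$ put
$$E_\mu(x)=BD(D+\mu I)^{-1}(Cx)^+ .$$
The norms $\|E_\mu\|$ are bounded, and $E_0=0$ by (1). Solving the last $m$ conditions, we find that $(x,y)$ is a solution for $\hat f+\mu\,\mathrm{id}$ if and only if
$$y=D(D+\mu I)^{-1}(Cx)^+\quad\text{and $x$ is a solution for } f+\mu\,\mathrm{id}+E_\mu. \tag{2}$$

In particular, the solutions for $\hat f$ are the pairs $(x,(Cx)^+)$, where $x$ is a solution for $f$. This remains true when any constant is added to $f$. In a duplication, the new variables are copies of old ones.

If the solution set is bounded, then
$$\deg\hat f=\deg f. \tag{3}$$
Indeed, put $D_s=(1-s)I+sD$. The solutions for the homotopy $(f(x)+sBy,\ D_s(y-sCx))$ are the pairs $(x,s(Cx)^+)$, with $x$ a solution for $f$. So (D1) and the product formula apply.

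EXAMPLE. Consider
$$M=\begin{pmatrix}-3&2\\-2&1\end{pmatrix},\qquad 
\hat M=\begin{pmatrix}-3&2&1&-1\\-2&1&0&0\\-2&0&2&0\\-1&0&0&1\end{pmatrix}.$$
Since $Me=-e$, the ray through $e$ gives a regular exceptional family for $M$. The matrix $\hat M$ is a duplication with two copies of $x_1$. For $\mu\ge0$, the matrix $M+\mu I+E_\mu$ has second row $(-2,\,1+\mu)$ and determinant $(\mu-1)^2+\mu/(2+\mu)>0$. It belongs to $R_0(2)$, so $\hat M$ is free.

For the general case we first identify the space $\mathcal H_n$. Let $\Omega_n$ be the set of homogeneous $h:\mathbf R^n\to\mathbf R^n$ which vanish only at $0$ and equal the identity on $-\mathbf R^n_+$.

After normalization, these are the mappings of $S^{n-1}$ that fix a disc pointwise. Restriction to this disc fibres the space of Theorem 1 over a contractible base. Hence that space is homotopy equivalent to $\Omega_n$.

PROPOSITION 2. *The mapping $\Phi:g\mapsto F_g$ is a homotopy equivalence from $\mathcal H_n$ to $\Omega_n$. In particular, two elements of $\mathcal H_n$ of equal degree are joined by a path in $\mathcal H_n$.*

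*Proof.* For $0\le s\le1$ put
$$\psi_s(x)=x-s\,(\max_i x_i-\min_i x_i)\,e,\qquad x\ge0,$$
and let $\psi=\psi_1$. Each $\psi_s$ vanishes only at $0$. If $x\ne0$ lies on the boundary of $\mathbf R^n_+$, then $\psi_s(x)$ has a negative coordinate for $s>0$, and $\psi(x)\le0$. It follows that $\psi_s\in\mathcal H_n$, and that $\Lambda(h)=h\circ\psi$ belongs to $\mathcal H_n$ for every $h\in\Omega_n$.

We have $\Phi\Lambda(h)=h\circ F_\psi$. This is clear at $z\ge0$, and at any other $z$ both sides equal the nonpositive vector $\psi(z^+)-z^-$. Thus $h\circ F_{\psi_s}$ is a homotopy from the identity of $\Omega_n$ to $\Phi\Lambda$.

Next, $g_s=F_g\circ\psi_s$ joins $g$ to $\Lambda\Phi(g)$. We check that $g_s\in\mathcal H_n$. Let $x$ be a solution for $g_s$, and put $z=\psi_s(x)$ and $w=g_s(x)$. Then $g(z^+)=w+z^-\ge0$. Since $0\le z^+\le x$, we also have
$$\langle g(z^+),z^+\rangle=\langle w,z^+\rangle=0.$$
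Hence $z^+=0$. Now $w=-z^-\ge0$ gives $z=0$, and so $x=0$. ∎

The next proposition shows that the terms $E_\mu$ are almost arbitrary. It uses the density of ridge functions, familiar from neural networks [15]. The representation of piecewise linear mappings by complementarity conditions goes back to [5].

PROPOSITION 3. *Let $R_\mu$, $\mu\ge0$, be a continuous path of homogeneous mappings $\mathbf R^n_+\to\mathbf R^n$ which is zero for $\mu=0$ and for all large $\mu$. For every $\varepsilon>0$ there are $B,C,D$ as in Definition 3 such that $\|E_\mu-R_\mu\|<\varepsilon$ for all $\mu\ge0$. If all $R_\mu$ are linear, a duplication can be chosen.*

*Proof.* By piecewise linear interpolation we may assume that $R_\mu=\sum_i\varphi_i(\mu)h_i$. Here the sum is finite, the $h_i$ are values of the original path, and the $\varphi_i$ are continuous functions with compact support and $\varphi_i(0)=0$.

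Each $h_i$ can be approximated by sums of mappings $x\mapsto\langle c,x\rangle^+b$. Indeed, on the simplex $\langle e,x\rangle=1$ we have $(\langle c,x\rangle-t)^+=\langle c-te,x\rangle^+$. The closed span of these functions contains every $\exp\langle c,x\rangle$, and the Stone–Weierstrass theorem applies. A linear $h_i$ is exactly such a sum, with standard basis vectors $c$.

Each $\varphi_i$ can be approximated uniformly on $[0,\infty)$ by sums $\sum_l\gamma_l\,d_l/(d_l+\mu)$ with $d_l>0$. To see this, let a finite signed measure on $[0,\infty)$ annihilate all the functions $1/(d+\mu)$. Differentiation at $d=1$ shows that it annihilates $(1+\mu)^{-j}$ for all $j\ge1$, so it is zero by the Weierstrass theorem. Since $\varphi_i(0)=0$, the number $\sum_l\gamma_l$ is small. After subtracting $(\sum_l\gamma_l)/(1+\mu)$, we may assume that it is zero.

Now multiply out. Each term $\gamma\,\frac d{d+\mu}\langle c,x\rangle^+b$ gives a column $\gamma b$ of $B$, a row $c$ of $C$ and an entry $d$ of $D$. The total vanishes at $\mu=0$, which is (1). ∎

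THEOREM 2. *A homogeneous mapping $g:\mathbf R^n_+\to\mathbf R^n$ has a free slack extension if and only if $g\in\mathcal H_n$ and $\deg g=1$.*

*Proof.* Necessity follows from Proposition 1, (2) and (3).

For sufficiency, put $\mu_0=\|g\|+2$. The mapping $g+\mu_0\,\mathrm{id}$ lies in $\mathcal H_n$ and has degree one. By Proposition 2, there is a path $g_\mu$, $0\le\mu\le\mu_0$, in $\mathcal H_n$ from $g$ to this mapping. Choose $0<\varepsilon<1$ so that the $\varepsilon$-neighbourhood of the path lies in $\mathcal H_n$. Apply Proposition 3 to
$$R_\mu=g_\mu-g-\mu\,\mathrm{id}\quad(\mu\le\mu_0),\qquad R_\mu=0\quad(\mu\ge\mu_0).$$
We obtain
$$g+\mu\,\mathrm{id}+E_\mu\in\mathcal H_n\quad\text{for all }\mu\ge0. \tag{4}$$
For $\mu\le\mu_0$ this follows from the choice of $\varepsilon$. For $\mu\ge\mu_0$ it follows from $\|g+E_\mu\|<\mu$. By (2) and Proposition 1, $\hat g$ is free. ∎

We pass from homogeneous mappings to arbitrary continuous ones.

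THEOREM 3. *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous, and suppose that all its solutions have norm less than $r>0$. The following statements are equivalent:*

*(i) $\deg f=1$;*

*(ii) some slack extension of $f$ has all its solutions of norm less than $r$, and has no exceptional point of norm $r$.*

*In particular, if $\deg f=1$, some slack extension of $f$ has no regular exceptional family.*

*Proof.* Assume (ii). Let $h$ be the homogeneous mapping which agrees with $\hat f$ at the points of norm $r$. It is free by Proposition 1. By (3) and (D2), $\deg f=\deg h=1$.

Assume (i). Let $g$ be the homogeneous mapping which agrees with $f$ at the points of norm $r$. Then $g\in\mathcal H_n$, and $\deg g=1$ by (D2). Choose $B,C,D$ satisfying (4). For $\eta>0$, replace $B$ by $B/\eta$ and $C$ by $\eta C$. This changes neither (1) nor $E_\mu$. The solution set of $f$ is compact, so for small $\eta$ the solutions $(x,\eta(Cx)^+)$ of the extension have norm less than $r$.

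Suppose that, along a sequence $\eta\to0$, the extensions have exceptional points $(x,y)$ of norm $r$, with parameters $\mu$. By (2), $y\to0$, and hence $\|x\|\to r$. The identity
$$\mu\|x\|^2=-\langle f(x)+E_\mu(x),x\rangle$$
shows that the parameters are bounded. In the limit along a subsequence we get a solution of norm $r$ for some $g+\mu\,\mathrm{id}+E_\mu$. This contradicts (4). ∎

## 4. Applications to Linear Complementarity Problems

A slack extension of a matrix is again a matrix. By Theorem 2, the matrices with a free slack extension are exactly the $R_0$-matrices of degree one. We now ask when duplications suffice.

THEOREM 4. *For a matrix $M$ of order $n$, the following statements are equivalent:*

*(i) $M$ has a free duplication;*

*(ii) $M$ has a free slack extension in which $C$ has nonnegative entries;*

*(iii) $M$ lies in the connected component of $I$ in $R_0(n)$.*

*Proof.* Clearly (i) implies (ii). Under (ii), the mappings $M+\mu I+E_\mu$ are linear. By (2) they form a path in $R_0(n)$ starting at $M$. For large $\mu$, a segment continues this path to $I$.

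Under (iii), the path $g_\mu$ in the proof of Theorem 2 can be chosen in $R_0(n)$. Proposition 3 then gives a duplication. ∎

REMARK. The second open problem of [11] asks for relations with the classes of Garcia [6]. Suppose that $d>0$ and that $0$ is the only solution for $Mx+\tau d$ for every $\tau\ge0$. The matrices $M+\tau de^T$ then lie in $R_0(n)$. For large $\tau$ they are positive, and so are joined to $I$ by a segment. Hence every such $d$-regular matrix has a free duplication.

We shall see that (iii) is much stronger than degree one. Let $A=(a_{ij})$ be a nonnegative matrix with zero diagonal. Write $A_\alpha$ for a principal submatrix and $\rho$ for the spectral radius, and put
$$\Sigma(A)=\{\alpha\subset\{1,\dots,n\}\mid \rho(A_\alpha)<1\},$$
including the empty set. We use Perron–Frobenius theory as presented in [2]. The following is a case of the usual formula for the degree [4], [7]. For matrices of large degree see [9], [17].

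PROPOSITION 4. *We have $A-I\in R_0(n)$ if and only if no $\rho(A_\alpha)$ equals $1$. In this case*
$$\deg(A-I)=\sum_{\alpha\in\Sigma(A)}(-1)^{|\alpha|}. \tag{5}$$

*Proof.* A nonzero solution with support $\alpha$ gives a positive fixed vector of $A_\alpha$, so $\rho(A_\alpha)=1$. Conversely, if $\rho(A_\alpha)=1$, a Perron vector extended by zeros is a solution.

The mapping $(A-I)x+e$ has a solution with support $\alpha$ exactly when $(I-A_\alpha)x_\alpha=e_\alpha$ has a positive solution, that is, when $\alpha\in\Sigma(A)$. This solution is unique, and the inequalities outside $\alpha$ are strict. Its index is $\operatorname{sgn}\det(A_\alpha-I)=(-1)^{|\alpha|}$. ∎

The *weight* of a cycle is $[i_1i_2\dots i_k]=a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}$. The cycles of length $k$ in $\alpha$ that start at $i$ have total weight at most
$$\big((A_\alpha)^k\big)_{ii}\le\rho(A_\alpha)^k. \tag{6}$$

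DEFINITION 4. Let $A$ have zero diagonal and positive entries elsewhere, with $[ij]<1/9$ for all $i\ne j$. We call $A$ *locked* if for every ordered pair $i\neq j$ there are further distinct indices $z$ and $p_\nu,s_\nu,u_\nu,v_\nu,w_\nu$, $1\le\nu\le150$, with the following properties. An omitted subscript means that the condition holds for every $\nu$.

(L1) The weights $[ijz]$, $[ips]$, $[juv]$, $[usw]$ and $[pvw]$ exceed $1$.

(L2) The sets $\{i,j,p,v\}$, $\{p,s,w\}$, $\{u,v,w\}$ and $\{i,j,s_1,u_1,\dots,s_{150},u_{150}\}$ belong to $\Sigma(A)$.

PROPOSITION 5. *Let $A$ be locked and $A-I\in R_0(n)$. Every matrix in the same component of $R_0(n)$ has, after positive scaling of its rows, the form $A'-I$, where $A'$ is nonnegative with zero diagonal and $\Sigma(A')=\Sigma(A)$.*

*Proof.* Let $\mathcal O$ be the open set of matrices with negative diagonal, positive entries elsewhere, and $m_{ij}m_{ji}<m_{ii}m_{jj}/9$ for $i\ne j$. Let $M(t)$ be a path in $R_0(n)$ starting at $A-I$.

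As long as the path stays in the closure of $\mathcal O$, its diagonal is negative, since otherwise a standard basis vector would be a solution. Scaling the rows gives a path $A(t)-I$ in $R_0(n)$. By Proposition 4 and continuity, $\Sigma(A(t))=\Sigma(A)$. It remains to show that the path cannot leave $\mathcal O$. Suppose that $t_1$ is the first time with $M(t_1)\notin\mathcal O$.

Consider a triangle from (L1) for $t\le t_1$. Let $c$ be its weight, $c'$ the weight of its reverse, and $\sigma\le1/3$ the sum of the weights of its three 2-cycles. Its spectral radius $\rho$ exceeds $1$ at $t=0$ by (6), and hence for all $t\le t_1$. The characteristic equation gives
$$c+c'=\rho(\rho^2-\sigma)>2/3,\qquad\text{while}\qquad cc'\le 9^{-3}.$$
These inequalities exclude $c=1/2$. Therefore all weights in (L1) exceed $1/2$ up to time $t_1$. In particular, $[ijz]>0$ shows that $a_{ij}(t_1)>0$.

Comparing factors, we obtain the identity
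$$[ij]\,[ips]\,[juv]\,[usw]\,[pvw]=[ijus]\,[jipv]\,[psw]\,[uvw].$$
By (L2) and (6), the last three factors are less than $1$, and $\sum_\nu[iju_\nu s_\nu]<1$. Choose $\nu$ with $[iju_\nu s_\nu]<1/150$ at time $t_1$. The identity gives
$$[ij]<16/150<1/9 .$$
This holds for every pair, so $M(t_1)\in\mathcal O$, a contradiction. ∎

THEOREM 5. *For all sufficiently large $n$ and every integer $d$ with $|d|\le2^{n/5}$, the number of connected components of $R_0(n)$ of degree $d$ lies between $2^{n^3/30000}$ and $2^{2n^3}$.*

*Proof.* Let $Q(M)$ be the product of the principal minors of $M$, a polynomial of degree $n2^{n-1}$. The set $Q\ne0$ is contained in $R_0(n)$ and meets each of its components. Milnor's bound [16], applied to the hypersurface $tQ(M)=1$, shows that this set has at most $(n2^n+2)^{n^2+1}$ components. This gives the upper bound.

For the lower bound put $l=\lfloor n/8\rfloor$ and $k=\lfloor n/24\rfloor$. Divide the indices into sets $V,W,P$ with $|V|=2l+1$, $|W|=3k$ and $|P|\ge n/2$. The set $P$ will lock the matrix, $W$ will produce many families $\Sigma(A)$, and $V$ will adjust the degree.

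*Step 1: a model.* For an antisymmetric array $\theta$, the *gain* of a triangle $(i,j,h)$ is $\theta_{ij}+\theta_{jh}+\theta_{hi}$. Two arrays are *equivalent* if their difference has the form $\varphi_j-\varphi_i$.

On the 753 labels of Definition 4, define an antisymmetric array $\theta^*$ by the following table, for every $\nu$. It is zero on the pairs not listed in either order.

| Ordered pairs | $\theta^*$ |
|---|---|
| $ij,\ ju,\ us,\ si,\ ip,\ pv,\ wu$ | 2 |
| $ps,\ sw$ | 3 |
| $pj$ | 4 |
| $vw,\ jz$ | 5 |
| $vj$ | 6 |
| $uv$ | −1 |

All triangles in (L1) have gain $7$. On each set in (L2), $\theta^*$ is equivalent to an array with entries in $[-2,2]$. For the first set take $\varphi_j=-4$ and $\varphi=0$ elsewhere. The next two sets are triangles of gain $6$. The last set needs no change.

*Step 2: a random array.* Call a pair of indices *mixed* if it is contained neither in $V$ nor in $W$. For mixed pairs $i<j$, choose $\theta_{ij}=-\theta_{ji}$ independently and uniformly from $\{-100,\dots,100\}$. Put $\theta=0$ on the other pairs. For large $n$, with positive probability both of the following hold:

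(a) every ordered pair $i\ne j$ can be completed by 751 indices from $P$ to an array equivalent to $\theta^*$;

(b) for every mixed pair $i,j$, at most $n/10$ indices $h$ give a triangle $(i,j,h)$ with gain in $[-6,6]$.

To check this, fix $i,j$ and condition on $\theta_{ij}$. Choose integers $\varphi_i,\varphi_j\in[-51,51]$ with $\varphi_j-\varphi_i=\theta_{ij}-2$, and put $\varphi=0$ on the other labels. The resulting array equivalent to $\theta^*$ has entries in $[-57,57]$.

The set $P\setminus\{i,j\}$ contains at least $n/2000$ disjoint groups of 751 indices. These groups realize the array independently, each with the same positive probability, which does not depend on $n$. In (b), the events for different $h$ are independent and have probability at most $13/201<1/10$. Thus, using Hoeffding's inequality for (b), both failure probabilities are exponentially small in $n$. A union bound over the pairs proves the claim.

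Fix such a $\theta$. Consider matrices with zero diagonal and
$$a_{ij}=\kappa_{ij}\,n^{4\theta_{ij}/9-1},\qquad 1/2<\kappa_{ij}<50\quad(i\ne j). \tag{7}$$
Passing to an equivalent array amounts to a diagonal similarity. For large $n$ we have three estimates:

- every $[ij]$ is at most $2500/n^2<1/9$;
- a triangle of gain at least $7$ has weight at least $n^{1/9}/8>1$;
- each set in (L2) supplied by (a) has spectral radius at most $302\cdot50\,n^{-1/9}<1$.

Hence *all matrices (7) are locked*.

A member of $\Sigma(A)$ contains no triangle of weight greater than $1$. By (b), at most $n^22^{n/10}$ members contain a mixed pair. The number of members not contained in $V$ is therefore at most
$$2^{n/8}+n+n^22^{n/10}. \tag{8}$$

*Step 3: many different families.* Label $W$ by $b_1,b_1',\dots,b_k,b_k'$ and $k$ further indices $\tau$. Give all off-diagonal entries in $W$ the value $1/k$, except for
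$$a_{\tau b_h}=1/k+\omega^\tau_h,\qquad a_{\tau b'_h}=1/k-\omega^\tau_h,\qquad |\omega_h^\tau|<1/(2k).$$
We require that $\langle\omega^\tau,\epsilon\rangle\ne0$ for all $\epsilon\in\{\pm1\}^k$.

Given $\epsilon$ and $\tau$, let $\alpha$ consist of $\tau$, the $b_h$ with $\epsilon_h=1$, and the $b_h'$ with $\epsilon_h=-1$. All row sums of $A_\alpha$ equal $1$, except that row $\tau$ has sum $1+\langle\omega^\tau,\epsilon\rangle$. As $A_\alpha$ is irreducible, $\rho(A_\alpha)-1$ has the sign of $\langle\omega^\tau,\epsilon\rangle$.

There are at least $2^{j(j-1)/2}$ linear threshold functions of $j$ Boolean variables [19]. We use this with $j=k-1$, separately for each $\tau$. It gives at least
$$2^{k(k-1)(k-2)/2}\ge2^{n^3/30000}$$
different patterns of these signs. Each pattern survives small perturbations.

*Step 4: the degree.* Fix a pattern. Give the off-diagonal entries in $V$ the value $1/(l-\frac12)$, and put $\kappa_{ij}=1$ on mixed pairs. Let $A^\lambda$ be obtained by multiplying the block $A_V$ by $\lambda\in[\lambda_0,1]$, where $\lambda_0=(2l-1)/(2l+1)$. All these matrices have the form (7).

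The subsets of $V$ in $\Sigma(A^\lambda)$ are those of size at most $l$ when $\lambda=1$, and those of size at most $l+1$ when $\lambda=\lambda_0$. Their contributions to (5) are
$$(-1)^l\binom{2l}{l}\qquad\text{and}\qquad(-1)^{l+1}\binom{2l}{l+1}.$$
These have opposite signs and absolute value at least $2^{n/4}/n^2$. By (8), the integer $d$ lies strictly between the two end values of the sum (5). This remains true after a small perturbation of the off-diagonal entries of $A$.

For $|\alpha|\ge2$, the number $\rho(A_\alpha)$ is strictly increasing in each off-diagonal entry of $A_\alpha$. So for almost every perturbation, no $\rho(A^\lambda_\alpha)$ equals $1$ at either end. Each set $\alpha$ then has at most one crossing, that is, one $\lambda$ with $\rho(A_\alpha^\lambda)=1$.

For almost every perturbation, distinct sets also have distinct crossings. Indeed, suppose that $\alpha\not\subset\beta$ and $|\alpha|\ge2$. Choose an off-diagonal entry of $A_\alpha$ outside $A_\beta$, and fix all other entries. At most one value of the chosen entry makes the two crossings coincide, and Fubini's theorem applies.

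The sum (5) thus changes by steps of $\pm1$, and equals $d$ at some $\lambda$ which is not a crossing. Each pattern is therefore realized by a locked matrix $A$ with $A-I\in R_0(n)$ and $\deg(A-I)=d$. By Proposition 5, different patterns give different components. ∎

COROLLARY. *For large $n$, the matrices of order $n$ with a free slack extension form $2^{\Theta(n^3)}$ connected components. The matrices with a free duplication form exactly one of these components.*

We next show that the extensions cannot be expected to be small. The graph in the proof is taken from Roune and Sáenz-de-Cabezón [20].

THEOREM 6. *Suppose that every matrix in $R_0(n)$ of degree one with entries in $\{-1,0,2\}$ has a free slack extension whose data are rational, with total binary length bounded by a fixed polynomial in $n$. Then the polynomial hierarchy collapses to its third level.*

*Proof.* First, it is a coNP property that given rational data define a free slack extension $N$. A failure of (1) is witnessed by a generator of one of the polyhedral cones on which $B(Cx)^+$ is linear.

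If $N$ is not free, some $N+\mu I$ with $\mu\ge0$ has a nonzero solution, say with support $\alpha$. Then $\mu$ is a root of $\det(N_\alpha+\mu I)$. Consider the solutions $x$ which vanish outside $\alpha$ and satisfy $((N+\mu I)x)_\alpha=0$. They form a nonzero pointed polyhedral cone. By Cramer's rule, an extreme ray is generated by a vector of minors, and these are rational polynomials in $\mu$ of polynomial length. Signs of such polynomials at the root $\mu$ can be checked in polynomial time [1]. This gives the required witness.

For a graph $G$, let $A$ be twice its adjacency matrix and put $M_G=A-I$. By Proposition 4, $M_G$ has the $R_0$ property, and its degree is the sum of $(-1)^{|\alpha|}$ over the independent sets $\alpha$ of $G$.

Let $\phi$ be a formula in conjunctive normal form with $v$ variables and $\#\phi$ satisfying assignments. For each variable take a triangle with vertices *true*, *false* and *neutral*. For each clause take a vertex adjacent to the values which satisfy it.

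Fix the set $S$ of clause vertices in $\alpha$. Each triangle then contributes a factor equal to minus the number of its two truth values that satisfy no clause of $S$. By inclusion and exclusion, the degree is $(-1)^v\#\phi$. The parity of $v$ can be changed by adding a variable and a unit clause.

Given $\phi$ and an integer $t\ge0$ in binary, we can thus construct in polynomial time three graphs with degrees $\#\phi$, $-t$ and $3$. For the second one, use a formula saying that a binary number is less than $t$. Join every two vertices that belong to different graphs. The resulting graph $G$ satisfies
$$\deg M_G=\#\phi-t+1.$$
By Theorem 2 and the assumption, $\#\phi=t$ holds exactly when $M_G$ has a free slack extension of polynomial length. So this equality can be decided in $\Sigma_2^p$. Guessing and checking the answers of a counting oracle gives $\mathrm P^{\#\mathrm P}\subset\Sigma_3^p$. By Toda's theorem [24], $\mathrm P^{\#\mathrm P}$ contains the polynomial hierarchy. ∎

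Finally we consider matrices which depend on parameters. Comparisons of finite dimensional families with spaces of continuous mappings go back to Segal [22]. The use of approximation for this purpose appears in [18].

THEOREM 7. *For every $k\ge1$, the mappings $M\mapsto F_M$ induce an isomorphism*
$$\varinjlim_n\ \pi_k\big(R_0(n),I\big)\cong\pi_k^s,$$
*where the limit is taken along $M\mapsto M\oplus(1)$.*

*Proof.* The mapping $F_{g\oplus\mathrm{id}}=F_g\times\mathrm{id}$ is the suspension of $F_g$. By Proposition 2 and Theorem 1, the assertion holds with $\mathcal H_n$ in place of $R_0(n)$. By the exact sequence of a pair, it suffices to show that the relative homotopy classes of $(\mathcal H_n,R_0(n))$ become trivial in the limit.

Let $g_\tau\in\mathcal H_n$ depend continuously on a point $\tau$ of a closed disc, and be linear on its boundary. Extend the boundary values continuously to matrices $M_\tau$ on the whole disc, without requiring the $R_0$ property.

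A partition of unity and the density proved in Proposition 3 give a uniform approximation of $g_\tau(x)-M_\tau x$ by $B_\tau(Cx)^+$. Here $C$ is fixed, and $B_\tau$ is continuous and zero on the boundary. Since $\mathcal H_n$ is open, a straight homotopy lets us assume that $g_\tau(x)=M_\tau x+B_\tau(Cx)^+$.

Starting from $g_\tau\oplus\mathrm{id}$, apply in turn the homotopies
$$\big(g_\tau(x),\ y-sCx\big),\qquad 
\big(M_\tau x+(1-s)B_\tau(Cx)^++sB_\tau y,\ y-Cx\big),$$
where $0\le s\le1$. Eliminating $y$ shows that $0$ is the only solution throughout. Both homotopies consist of linear mappings when $\tau$ is on the boundary. The final mappings are linear for every $\tau$. Hence the relative class becomes trivial. ∎

REMARK. Suppose that a sphere of matrices has free slack extensions of a fixed order which depend continuously on the parameter. The paths $M+\mu I+E_\mu$, followed by segments to $\mathrm{id}$, contract this sphere in $\mathcal H_n$. Now represent a nonzero element of $\pi_k^s$, $k\ge1$, by a sphere of matrices as in Theorem 7. Each of these matrices has a free duplication by Theorem 4, but no continuous choice of free slack extensions exists.

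OPEN PROBLEMS.

(1) Find the least order of an $R_0$-matrix of degree one with no free duplication. Our proof needs a very large $n$.

(2) Give unconditional bounds for the number of new variables in Theorem 2.

(3) Extend Theorems 2 and 3 to other closed convex cones.

## Conclusions

For continuous problems on $\mathbf R^n_+$ with bounded solution set, the method of exceptional families recognizes every problem of degree one, once redundant variables are allowed. For matrices, copies of the variables give exactly the strength of a continuation to the identity inside $R_0(n)$. In high dimension, slack extensions reach many more components. By Theorem 6, this gain cannot always be obtained with short rational data unless the polynomial hierarchy collapses.
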